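# Near-Optimality of Extended-Precision Conjugate Gradients among Krylov Algorithms with Limited Storage under Worst-Case Roundoff

Claude

*Autonomous unpublished manuscript*

ABSTRACT

In exact arithmetic the conjugate-gradient iteration is optimal among Krylov iterations on each individual positive definite system $A\mathbf x=\mathbf b$. We show that a form of this property survives rounding errors. Consider any algorithm that starts from $\mathbf b$, forms only linear combinations and products with $A$, and keeps at most $m$ vectors. Suppose that on a given real system of order $n$ it guarantees a certain $A$-norm error after $k$ steps whenever its products have normwise errors of relative size at most $\zeta=2^{-t}$. We prove that the classical conjugate-gradient algorithm with $O(\epsilon^{-1}ms\log^3 2k)$ mantissa bits attains the same error, up to $\zeta$ times the initial error, within $(1+\epsilon)k$ steps. Here $s$ is the largest of $t$, $\log n$, $\log k$ and $\log(1/\gamma)$, and $\gamma\|A\|$ is the least distance between distinct points of $\operatorname{spec}(A)\cup\{0\}$. If $n$, $k$ and the condition number are at most $1/\zeta$, a random diagonal perturbation below the rounding level gives $s=O(t)$ with high probability for every spectrum. The main step is a converse to Greenbaum's polynomial bound that holds for the whole class of algorithms.

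## 1. INTRODUCTION

Let $A$ be a real symmetric positive definite $n\times n$ matrix with condition number $\kappa$, let $\boldsymbol\alpha=A^{-1}\mathbf b$, and write $\|\mathbf x\|_A=(A\mathbf x,\mathbf x)^{1/2}$. After $k$ exact steps from zero, the conjugate-gradient (cg) iteration [5] has the error

$$\min\{\|P(A)\boldsymbol\alpha\|_A:\ \deg P\le k,\ P(0)=1\}.\tag{1.1}$$

Hence no Krylov iteration is faster on any system, however many vectors it stores.

Rounding errors destroy this property. Woźniakowski [17] observed runs of several thousand steps for $n=50$, and asked how much of the optimality of the cg iteration remains in floating-point arithmetic. He formulated a conjecture about the Chebyshev rate, which depends on $\kappa$ alone. We take up the question system by system, as in (1.1).

The competitors must be restricted, since an algorithm that stores a full basis finishes in $n$ steps. We restrict their storage. Many remedies for slow convergence keep a moderate number $m$ of vectors. Examples are truncated reorthogonalization, deflated restarting and limited-memory quasi-Newton updates. We compare the cg algorithm with all such algorithms at once, and we let them choose their coefficients with full knowledge of $A$, $\boldsymbol\alpha$ and all past errors.

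Let $e_k(\varphi)$ be the error that such an algorithm $\varphi$ guarantees on the given system after $k$ steps, when each product with $A$ may be replaced by a product with $A+E$, $\|E\|\le\zeta\|A\|$, $\zeta=2^{-t}$. We prove that, for $0<\epsilon\le1$, the classical cg algorithm without reorthogonalization computes a vector $\hat{\mathbf x}_j$ with

$$\|\hat{\mathbf x}_j-\boldsymbol\alpha\|_A\le e_k(\varphi)+\zeta\|\boldsymbol\alpha\|_A,\qquad j\le(1+\epsilon)k,\tag{1.2}$$

provided that its mantissa has

$$T\ge C\epsilon^{-1}m\,s\log^3 2k\tag{1.3}$$

bits. The constant $C$ is absolute. The number $s$, defined in (2.3), is $O(t)$ if $n$, $k$, $\kappa$ and the reciprocal relative gaps between distinct eigenvalues are bounded by a fixed power of $1/\zeta$. The competitor spends $mt$ bits per unknown. Thus, up to the factor $\epsilon^{-1}\log^32k$ in storage and $1+\epsilon$ in steps, *whatever can be guaranteed by storing more vectors can be guaranteed by giving the cg algorithm a longer mantissa.*

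The closest earlier result is due to Greenbaum [4], who built on the analysis of Paige [11]; see [2] for a recent account. She showed that the computed cg error is essentially bounded by that of any polynomial which is small on tiny intervals around the eigenvalues. Musco, Musco and Sidford [9] proved that such stable polynomials may need very high degree. They pointed out that this gives no lower bound for algorithms, and asked whether convergence in $k$ steps forces the existence of a stable polynomial of about that degree. We prove that it does for every algorithm with limited storage, when errors are taken in the worst case and the intervals have the width corresponding to (1.3).

Other optimality results for the cg iteration [16, 10, 3] concern exact products and the worst matrix in a class. The storage lower bounds of [7] concern nonquadratic functions. Sinha [14] gives a precision sufficient for the cg algorithm to finish in $n$ steps by comparing it with the exact iteration. Applying Greenbaum's bound to the exact minimizer of (1.1) calls in general for a mantissa proportional to $k$. In (1.3) this factor is replaced by the storage of the competitor, times logarithms.

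Section 2 defines the class of algorithms and the stable polynomials. In Sec. 3 we construct a filter polynomial and interpolation nodes adapted to the spectrum. Section 4 contains the converse to Greenbaum's bound. In Sec. 5 we prove the form of her bound that we need and deduce (1.2). The final section discusses the limits of the result.

## 2. ALGORITHMS WITH LIMITED STORAGE AND STABLE POLYNOMIALS

Logarithms are to the base 2, and unmarked norms are Euclidean or spectral. The letter $C$ denotes absolute constants. We take $\mathbf b\ne\mathbf0$, $t\ge2$, and the initial approximation zero.

DEFINITION 2.1. An algorithm $\varphi$ belongs to the class $\Psi_m$ if it generates nonzero subspaces of $\mathbb R^n$ and approximations such that

$$V_0=\operatorname{span}(\mathbf b),\qquad V_{i+1}\subset V_i+(A+E_i)V_i,\qquad \dim V_i\le m,\qquad \mathbf x_{i+1}\in V_i.\tag{2.1}$$

Subject to (2.1), $V_{i+1}$ and $\mathbf x_{i+1}$ may be arbitrary functions of $A,\mathbf b,E_0,\dots,E_i$. The real matrices $E_i$ are *admissible* if $\|E_i\|\le\zeta\|A\|$. The *guaranteed error* of $\varphi$ is

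$$e_k(\varphi)=\sup\{\|\mathbf x_k-\boldsymbol\alpha\|_A:\ E_0,\dots,E_{k-1}\text{ admissible}\}.\tag{2.2}$$

The space $V_i$ is the span of the stored vectors, including $\mathbf b$ if it is needed later. A step may multiply one or all of them by $A$. The model of a computed product is the usual normwise one, as in [17]. Linear combinations are exact; allowing errors in them could only increase (2.2).

DEFINITION 2.2. A real polynomial $P$ is *$\tau$-stable* if $|P(z)|\le2^\tau$ for every complex $z$ within distance $2^{-\tau}\|A\|$ of an eigenvalue of $A$.

This property is preserved when $\tau$ is increased.

We fix $k\ge1$ and $0<\epsilon\le1$. Let $\gamma\|A\|$ be the least distance between distinct points of $\operatorname{spec}(A)\cup\{0\}$. Multiple eigenvalues are allowed, and $\kappa\le1/\gamma$. Put

$$s=\max\{t,\ \log n,\ \log k,\ \log(1/\gamma)\},\qquad \ell=\lceil\log 2k\rceil.\tag{2.3}$$

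All statements are invariant under scaling, so in the proofs $\|A\|=\|\mathbf b\|=1$. The eigenvalues then lie in $[2^{-s},1]$, and distinct eigenvalues differ by at least $2^{-s}$.

## 3. A FILTER POLYNOMIAL AND INTERPOLATION NODES

In Sec. 4 we shall commit errors only along selected eigenvectors. These errors will keep the polynomial applied by an algorithm from growing quickly, but they will spoil the corresponding components of its result. We therefore need a polynomial that annihilates those components and enlarges no others. We obtain it from Fekete points with repetition. For the related use of Leja points in Richardson iteration, see [13].

Let $d$ be an integer with $1\le d\le k$, and let $\omega\ge2s$. Put

$$\rho=2^{-4s},\qquad\eta=2^{-\omega}\rho,\qquad\delta(x,y)=\max(|x-y|,\eta),\qquad\langle z\rangle=\max(|z|,\rho).$$

Choose eigenvalues $z_1\le\dots\le z_d$, with repetition allowed, that maximize

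$$\prod_a z_a\prod_{a<a'}\delta(z_a,z_{a'}).$$

Let $\nu(\lambda)$ be the number of indices $a$ with $z_a=\lambda$. Define

$$F(z)=\prod_a\Big(1-\frac z{z_a}\Big),\qquad w_a=z_a+a\rho,\qquad h(z)=\log\frac{\prod_a\langle z-w_a\rangle}{\rho\,\Pi},$$

where $\Pi$ is the maximum of $\lambda\prod_a\delta(\lambda,z_a)$ over the eigenvalues $\lambda$. The nodes $w_a$ lie in $(0,2)$ and increase by at least $\rho$ from one to the next.

LEMMA 3.1. *For every index $a$, every eigenvalue $\lambda$ and every $g\ge0$,*

$$h(w_a)\ge(\nu(z_a)-1)\,\omega\ge0,\tag{3.1}$$

$$h(z)\le2\omega\nu(\lambda)+6s\quad\text{if }|z-\lambda|\le\eta,\tag{3.2}$$

$$|F(\lambda)|\le1,\qquad |F(z)|\le2^{1-g\nu(\lambda)}\quad\text{if }|z-\lambda|\le2^{-g}\eta.\tag{3.3}$$

*Proof.* Replacing $z_a$ by $\lambda$ cannot increase the maximized product. Hence

$$\lambda\prod_{a'\ne a}\delta(\lambda,z_{a'})\le z_a\prod_{a'\ne a}\delta(z_a,z_{a'}).\tag{3.4}$$

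Since $z_a\le1$ and $\delta\le1$ on the spectrum, this gives $\prod_{a'\ne a}\delta(z_a,z_{a'})\ge\Pi$. For $a'\ne a$ we have $|w_a-w_{a'}|\ge\delta(z_a,z_{a'})$, with an additional factor $2^\omega$ on the right if $z_{a'}=z_a$. This proves (3.1).

Next we show that

$$\prod_a\delta(\lambda,z_a)\le\prod_az_a.\tag{3.5}$$

If $\lambda\le z_1$, it holds factor by factor. If $\lambda>z_1$, use $\delta(\lambda,z_1)\le\lambda$, then (3.4) with $a=1$, and finally $\delta(z_1,z_{a'})\le z_{a'}$. In particular, $|F(\lambda)|\le1$.

Let $|z-\lambda|\le\eta$. If $z_a\ne\lambda$, both $|z-z_a|$ and $\langle z-w_a\rangle$ are at most

$$|\lambda-z_a|+2d\rho\le(1+2^{1-2s})\,\delta(\lambda,z_a),$$

and $(1+2^{1-2s})^d\le2$. If $z_a=\lambda$, then $\langle z-w_a\rangle\le2d\rho\le2^{\omega+s+1}\delta(\lambda,z_a)$. As $\prod_a\delta(\lambda,z_a)\le2^s\Pi$, we obtain

$$h(z)\le(\omega+s+1)\nu(\lambda)+5s+1,$$

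which implies (3.2). If moreover $|z-\lambda|\le2^{-g}\eta$, then $|z-z_a|\le2^{-g}\delta(\lambda,z_a)$ whenever $z_a=\lambda$, and (3.5) gives the rest of (3.3). ■

For an integer $1\le D\le d$, divide $(0,d]$ into $D$ half-open intervals of equal length, called *$D$-blocks*. For a scalar, vector or matrix polynomial $f$, put

$$[f]_D=\max_{|z|\le2}\ \|f(z)\|\,2^{-Dh(z)/d}.$$

LEMMA 3.2. *Let $I$ consist of one integer from each $D$-block. If $\deg f<D$, then*

$$[f]_D\le2^{21s}\max_{a\in I}\ \|f(w_a)\|\,2^{-Dh(w_a)/d}.$$

*Proof.* For $|z|\le2$,

$$\log\langle z-w_a\rangle=2-\int_{-4s}^{2}\mathbf 1\{|z-w_a|\le2^y\}\,dy.$$

For fixed $y$ the indices with $|z-w_a|\le2^y$ are consecutive. If there are $N$ of them, the number that belong to $I$ differs from $ND/d$ by at most 2. Therefore $\Omega(z)=\prod_{a\in I}\langle z-w_a\rangle$ satisfies

$$\Big|\log\Omega(z)-\frac Dd\big(h(z)+\log(\rho\Pi)\big)\Big|\le2(4s+2)\le10s.$$

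The Lagrange polynomial of the node $w_a$, $a\in I$, thus has modulus at most

$$\Omega(z)/\Omega(w_a)\le2^{20s+D(h(z)-h(w_a))/d}.$$

Summing over the $D\le2^s$ nodes completes the proof. ■

Thus one function $h$ governs interpolation at every degree below $d$, and there are many disjoint choices of nodes.

## 4. ROUNDOFF-ERROR ANALYSIS OF ALGORITHMS WITH LIMITED STORAGE

We apply Sec. 3 with

$$d=\lfloor\epsilon k\rfloor,\qquad B=50s\ell,\qquad\omega=16m\ell^2B.\tag{4.1}$$

Until the proof of Theorem 4.1 we assume that

$$d\ge4m\ell^2\quad\text{and}\quad\nu(\lambda)=0\text{ for some eigenvalue }\lambda.\tag{4.2}$$

Define the integer $L$ by $2^L\le d/(4m\ell^2)<2^{L+1}$, so that $0\le L<\ell$. For each *level* $j=0,\dots,L$ put

$$K_j=\ell\,2^j,\qquad D_j=(\ell+1+j)\,2^j.$$

Level $j$ will control stretches of $K_j$ steps. Note that

$$K_j<D_j\le2K_j,\qquad D_j-2D_{j-1}=2^j,\qquad mD_j\le d<2^\ell.\tag{4.3}$$

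A $D_j$-block is *heavy* if it contains an index $a$ with $\nu(z_a)>2^{L-j}$, and *light* otherwise. In each heavy block $J$ we fix one such index $a(J)$. Every $D_j$-block has length at least $m\ell\,2^{L-j+1}$, so it contains at least $m\ell$ odd multiples of $2^{L-j}$. In each light block $J$ we select $m\ell$ of them and label them

$$a(J,u,v),\qquad1\le u\le\ell,\quad1\le v\le m.$$

These indices are the *probes* of level $j$.

LEMMA 4.1. *Different probes $a$, of the same or different levels, have different eigenvalues $z_a$. For a heavy block $J$ of level $j$,*

$$2^jh(w_{a(J)})\ge2Bd.\tag{4.4}$$

*There are no heavy blocks of level 0.*

*Proof.* Two probes of levels $j\le j'$ are different multiples of $2^{L-j'}$. If they had the same eigenvalue $\lambda$, then $\nu(\lambda)>2^{L-j'}$, and the block of the second would be heavy.

By (3.1), $h(w_{a(J)})\ge2^{L-j}\omega$. Since $2^L\omega\ge2Bd$, we get (4.4).

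Finally, take $\lambda$ with $\nu(\lambda)=0$. Each term $\log\langle z-w_a\rangle$ varies by at most $4s+2$ on $|z|\le2$. Hence (3.2) gives $h(w_a)\le6s+(4s+2)d<2Bd$ for all $a$. This excludes (4.4) with $j=0$. ■

The next lemma will select the signs of the errors.

LEMMA 4.2. *Let $X$ be a Euclidean space of dimension less than $2^\ell$, and let $0<\theta\le1$. For $u=1,\dots,\ell$, let $M_u,M'_u$ be linear maps from $X$ to a Euclidean space with $\|M_u\pm M_u'\|\le2$ and $\|M'_uf\|\ge\theta\|f\|$ for all $f$. Then the signs in $N_u=M_u\pm M_u'$ can be chosen so that*

$$\|f\|\le(4/\theta)^\ell\max_u\|N_uf\|\qquad\text{for all }f\in X.$$

*Proof.* We use induction on $\ell$. Let $X_\pm$ be the span of the right singular vectors of $M_1\pm M_1'$ with singular values less than $\theta$, including the kernel. A nonzero $f\in X_+\cap X_-$ would satisfy $\|2M_1'f\|<2\theta\|f\|$, which is impossible. So one of these spaces, say $X'$, has dimension less than $2^{\ell-1}$. Choose its sign for $N_1$. If $\ell=1$, then $X'=0$ and we are done. Otherwise choose the remaining signs by the induction hypothesis on $X'$.

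Write $f=f'+f''$ with $f'\in X'$ and $f''\perp X'$, and let $\mu=\max_u\|N_uf\|$. Then $\|f''\|\le\mu/\theta$, and

$$\|f'\|\le(4/\theta)^{\ell-1}(\mu+2\|f''\|)\le(4/\theta)^{\ell-1}\,3\mu/\theta.$$

Adding the two bounds completes the proof. ■

We now construct errors for a given $\varphi\in\Psi_m$. Fix an orthonormal eigenbasis of $A$. For each probe $a$ take a basis vector $\boldsymbol\xi_a$ with eigenvalue $z_a$. These vectors are distinct by Lemma 4.1. Put

$$A'=A+\sum_{a\text{ a probe}}(w_a-z_a)\,\boldsymbol\xi_a\boldsymbol\xi_a^T,\qquad\sigma=2^{-5s},\qquad W_{-1}=I.$$

Suppose that $V_i$ and $W_{i-1}$ are known. Let $U_i$ be a matrix whose $m_i\le m$ columns form an orthonormal basis of $W_{i-1}V_i$. With $\mathbf e_v$ the $v$th coordinate vector, define

$$G_i=\sigma\sum\pm\,\boldsymbol\xi_{a(J,u,v)}(U_i\mathbf e_v)^T,\qquad W_i=(I+G_i)W_{i-1},\qquad A+E_i=W_i^{-1}A'W_i.\tag{4.5}$$

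The sum runs over the probes with $v\le m_i$ of all levels $j$ for which $K_j$ divides $i$. The sign depends on $(i,j,u)$ and is chosen in Lemma 4.3.

These errors are admissible for any signs. Indeed, $\sum_{i<k}\|G_i\|\le k\sigma\sqrt d\le2^{-3s}$, so $\|W_i-I\|\le2^{1-3s}$ for $i<k$. Also $\|A'-A\|\le2^{-3s}$. Therefore

$$\|E_i\|\le\|A'-A\|+2\|W_i^{-1}\|\,\|A'\|\,\|W_i-I\|\le6\cdot2^{-3s}\le\zeta.$$

By (2.1), $W_iV_{i+1}\subset W_iV_i+A'W_iV_i$. Hence there are real matrices $R_i',R_i''$ with

$$U_{i+1}=(I+G_i)U_iR_i'+A'(I+G_i)U_iR_i''.$$

For $i<i'$ define the matrix polynomial

$$R_{i,i'}(z)=(R_i'+zR_i'')\cdots(R'_{i'-1}+zR''_{i'-1}).$$

If $A'\boldsymbol\xi=w\boldsymbol\xi$, and $\boldsymbol\xi^TG_{i''}=0$ for $i<i''<i'$, then

$$\boldsymbol\xi^TU_{i'}=\boldsymbol\xi^T(I+G_i)U_i\,R_{i,i'}(w).\tag{4.6}$$

LEMMA 4.3. *The signs in $G_i$ can be chosen from $U_i$ alone so that*

$$[R_{i,i'}]_{D_j}\le2^B\tag{4.7}$$

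*whenever $0\le j\le L$, $K_j$ divides $i$, and $i<i'\le\min(i+K_j,k-1)$.*

*Proof.* Fix $i$ and $j$ with $K_j$ dividing $i$, and write $D=D_j$. Let $X$ be the space of polynomials of degree less than $D$ with coefficients in $\mathbb R^{m_i}$. Put

$$\tilde f(a)=2^{-Dh(w_a)/d}f(w_a),\qquad\|f\|^2=\sum_{a=1}^d\|\tilde f(a)\|^2.$$

By (4.3), $\dim X\le d<2^\ell$. Define $M_uf$ and $M_u'f$, with one entry for each $D$-block $J$ and each $v\le m_i$, as follows:

- if $J$ is light and $a=a(J,u,v)$, the entries are $\boldsymbol\xi_a^TU_i\tilde f(a)$ and $\sigma\mathbf e_v^T\tilde f(a)$, respectively;
- if $J$ is heavy and $a=a(J)$, the entries are $0$ and $\sigma\mathbf e_v^T\tilde f(a)$.

Then $\|M_u\|\le1$ and $\|M_u'\|\le\sigma$. For fixed $u$ and $v$ we have used one index from each block. Lemma 3.2, applied to each component of $f$, gives

$$\|f\|\le\sqrt d\,[f]_D\le\sqrt d\,2^{21s}\sigma^{-1}\|M_u'f\|\le2^{27s}\|M_u'f\|.$$

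Take the signs from Lemma 4.2 with $\theta=2^{-27s}$. Another application of Lemma 3.2 yields

$$[f]_D\le2^{21s+28s\ell}\max_u\|N_uf\|\qquad\text{for all }f\in X.\tag{4.8}$$

Since (4.8) holds for all $f$, it applies whatever the algorithm does after step $i$.

With all signs chosen in this way, we prove (4.7) by induction on $j$. Let $f=R_{i,i'}\mathbf y$, where $\mathbf y$ is a real unit vector. Its degree is at most $K_j<D$. By (4.5) and (4.6), an entry of $N_uf$ belonging to a light block equals

$$\boldsymbol\xi_a^T(I+G_i)U_i\tilde f(a)=2^{-Dh(w_a)/d}\,\boldsymbol\xi_a^TU_{i'}\mathbf y.$$

Its modulus is at most 1, because $h(w_a)\ge0$.

If there is a heavy block $J$, then $j\ge1$, and $R_{i,i'}$ is a product of at most two polynomials covered by (4.7) at level $j-1$. For $a=a(J)$, (4.3) and (4.4) give

$$\log\|\tilde f(a)\|\le2B+(2D_{j-1}-D_j)\frac{h(w_a)}d=2B-\frac{2^jh(w_a)}d\le0.$$

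Thus all entries of $N_uf$ have modulus at most 1, and $\|N_uf\|\le\sqrt d$. Passing from real to complex $\mathbf y$ costs at most a factor 2. From (4.8),

$$[R_{i,i'}]_D\le2^{22s+28s\ell}\le2^B.\qquad■$$

The same $B$ appears at every level. The loss incurred by doubling the number of steps is absorbed by the excess $D_j-2D_{j-1}$, and all these excesses together increase the degree by only a factor 2.

THEOREM 4.1. *Let $\varphi\in\Psi_m$ and $\tau=15000\,\epsilon^{-1}ms\ell^3$, with $s$ and $\ell$ as in (2.3). There is a $\tau$-stable polynomial $P$ such that*

$$\deg P\le(1+\epsilon)k,\qquad P(0)=1,\qquad\|P(A)\boldsymbol\alpha\|_A\le e_k(\varphi).\tag{4.9}$$

*Proof.* We first dispose of three cases.

(i) If $e_k(\varphi)\ge\|\boldsymbol\alpha\|_A$, take $P=1$.

(ii) If $d<4m\ell^2$, then $k<4m\ell^2/\epsilon$. Let $P$ be the residual polynomial of the exact cg iteration at step $k$, or at termination if that comes first. The choice $E_i=0$ shows that (4.9) holds. The zeros of $P$ lie in $[2^{-s},1]$, so $|P(z)|\le2^{2sk}\le2^\tau$ for $|z|\le2$.

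(iii) If $\nu(\lambda)\ge1$ for all eigenvalues, take $P=F$. Then $P(A)=0$, and stability follows from (3.3).

In the remaining case (4.2) holds, and we run $\varphi$ with the errors (4.5). Since $\|\mathbf x_k-\boldsymbol\alpha\|_A\le\|\boldsymbol\alpha\|_A$, we have $\|\mathbf x_k\|\le2^{s+1}$. Write $W_{k-2}\mathbf x_k=U_{k-1}\mathbf y$, so that $\|\mathbf y\|\le2^{s+2}$. With $U_0=\mathbf b$,

$$p(z)=1-zR_{0,k-1}(z)\mathbf y$$

is a scalar polynomial of degree at most $k$. We claim that $P=pF$ has the required properties. Its degree and its value at zero are as stated.

Let $\boldsymbol\xi$ be a basis vector with eigenvalue $\lambda$. If it belongs to a probe, then $P(\lambda)=0$. Otherwise $A'\boldsymbol\xi=\lambda\boldsymbol\xi$, $\boldsymbol\xi^TG_i=0$ and $\boldsymbol\xi^TW_i=\boldsymbol\xi^T$ for all $i$. By (4.6),

$$\boldsymbol\xi^T(\boldsymbol\alpha-\mathbf x_k)=p(\lambda)\,\boldsymbol\xi^T\boldsymbol\alpha.$$

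As $|F(\lambda)|\le1$, in both cases $|P(\lambda)\boldsymbol\xi^T\boldsymbol\alpha|\le|\boldsymbol\xi^T(\boldsymbol\alpha-\mathbf x_k)|$. This proves (4.9).

It remains to verify stability. The polynomial $R_{0,k-1}$ is a product of at most $2k/K_L$ factors covered by (4.7) at level $L$. For $|z-\lambda|\le\eta$, (3.2) and $K_L>d/(8m\ell)$ give

$$\log\|R_{0,k-1}(z)\|\le\frac{2k}{K_L}\Big(B+\frac{2K_L}d\big(2\omega\nu(\lambda)+6s\big)\Big)\le\frac kd\big(\omega+8\omega\nu(\lambda)+24s\big).$$

Put $g=8\omega k/d\le16\omega/\epsilon$. It follows that $\log|p(z)|\le g(\nu(\lambda)+1)-1$. By (3.3),

$$|P(z)|\le2^g\qquad\text{for }|z-\lambda|\le2^{-g}\eta=2^{-(g+\omega+4s)}.$$

Since $g+\omega+4s\le18\omega/\epsilon\le\tau$, the proof is complete. ■

Theorem 4.1 turns every lower bound for stable polynomials into a lower bound for all of $\Psi_m$ on the same system. The product $ms$ in it cannot be replaced by a quantity of smaller order, as we now show.

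EXAMPLE 4.1. Fix $n=m=k=2q$ and $\epsilon=1$, let $t\to\infty$, and put $\theta=2^{-t/3}$. Let $A$ have the eigenvalues $i\theta$ and $(q+i)/(2q)$ for $i=1,\dots,q$, so that $s=t$ for large $t$. Let all eigencomponents of $\boldsymbol\alpha$ have the same $A$-norm.

Consider the algorithm $V_{i+1}=V_i+(A+E_i)V_i$. For some $i<n$ the space $V_i$ is invariant under $A+E_i$ and hence contains $(A+E_i)^{-1}\mathbf b$. Taking this vector as $\mathbf x_n$ gives $e_n\le2\zeta\kappa\|\boldsymbol\alpha\|_A=2\theta^2\|\boldsymbol\alpha\|_A$.

A polynomial satisfying (4.9) is therefore at most $2\sqrt n\,\theta^2$ in modulus on the spectrum. Its $q$th difference on $0,\theta,\dots,q\theta$ has modulus at least $\frac12$ for large $t$, so $\max_{[0,1]}|P^{(q)}|\ge\theta^{-q}/2$.

On the other hand, $\deg P<5q$, so $P$ is determined by its derivatives of orders 0 to 4 at the $q$ large eigenvalues. If $P$ is $\tau$-stable, Cauchy's estimates give $\max_{[0,1]}|P^{(q)}|\le c(q)2^{5\tau}$. Hence $\tau\ge mt/31$ for large $t$.

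## 5. ROUNDOFF-ERROR ANALYSIS OF THE CLASSICAL CONJUGATE-GRADIENT ALGORITHM

We consider the following algorithm in arithmetic with $T$ mantissa bits, without overflow or underflow.

ALGORITHM 5.1. Set $\hat{\mathbf x}_0=\mathbf0$ and $\mathbf r_0=\mathbf p_0=\mathbf b$. While $\mathbf r_j\ne\mathbf 0$, compute

$$c_j=\frac{(\mathbf r_j,\mathbf r_j)}{(\mathbf p_j,A\mathbf p_j)},\qquad\hat{\mathbf x}_{j+1}=\hat{\mathbf x}_j+c_j\mathbf p_j,\qquad\mathbf r_{j+1}=\mathbf r_j-c_jA\mathbf p_j,$$

$$\beta_j=\frac{(\mathbf r_{j+1},\mathbf r_{j+1})}{(\mathbf r_j,\mathbf r_j)},\qquad\mathbf p_{j+1}=\mathbf r_{j+1}+\beta_j\mathbf p_j.$$

We assume the standard error bounds for scalar and vector operations, and an error of at most $2n^22^{-T}\|A\|\,\|\mathbf v\|$ in a product $A\mathbf v$.

The next two lemmas give a version of Greenbaum's theorem [4], and we claim no novelty for them. Proofs are included because we need the bound for an individual right-hand side and with no multiplicative loss. The first uses local orthogonality as in Strakoš and Tichý [15]. The second uses a triangular matrix introduced by Paige; see [12].

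Vectors below are the computed ones. The symbols $c_j$, $\beta_j$ and $\mu_j=\|\mathbf r_j\|^2$ denote exact expressions in those vectors. We write $X\approx Y$ if $\|X-Y\|\le2^{Cs-T}$.

LEMMA 5.1. *Let $1\le N\le2k$ and $T\ge Cs$. Either $\|\hat{\mathbf x}_j-\boldsymbol\alpha\|_A\le\zeta\|\boldsymbol\alpha\|_A$ for some $j\le N$, or*

$$\|\hat{\mathbf x}_N-\boldsymbol\alpha\|_A^2\approx(\mathbf b,A^{-1}\mathbf b)-\sum_{j<N}c_j\mu_j\tag{5.1}$$

*and the vectors $\mathbf q_j=\mathbf r_j/\|\mathbf r_j\|$ satisfy, for $j<N$,*

$$(\mathbf q_j,\mathbf q_{j+1})\approx0,\qquad A\mathbf q_j\approx-\frac{\sqrt{\beta_{j-1}}}{c_{j-1}}\mathbf q_{j-1}+\Big(\frac1{c_j}+\frac{\beta_{j-1}}{c_{j-1}}\Big)\mathbf q_j-\frac{\sqrt{\beta_j}}{c_j}\mathbf q_{j+1}.\tag{5.2}$$

*Terms with index $-1$ are omitted.*

*Proof.* Assume inductively that, for $i\le j<N$,

$$2^{-3s}<\|\mathbf r_i\|\le2^s,\qquad\tfrac12\|\mathbf r_i\|\le\|\mathbf p_i\|\le2^{8s}.\tag{5.3}$$

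Then $2^{-22s}\le c_i\le2^{s+2}$. All quantities in these steps, and the reciprocals of all denominators, are at most $2^{Cs}$. Consequently

$$\hat{\mathbf x}_{i+1}\approx\hat{\mathbf x}_i+c_i\mathbf p_i,\qquad\mathbf r_{i+1}\approx\mathbf r_i-c_iA\mathbf p_i,\qquad\mathbf p_{i+1}\approx\mathbf r_{i+1}+\beta_i\mathbf p_i.\tag{5.4}$$

The constant here comes from (5.3) alone. Below we only add at most $N\le2^{s+1}$ local errors, so the constants do not grow with $j$.

Summation gives $\mathbf r_{j+1}\approx\mathbf b-A\hat{\mathbf x}_{j+1}$. If $\|\mathbf r_{j+1}\|\le2^{-3s}$, the first alternative holds, because $\|\boldsymbol\alpha\|_A\ge1$. Otherwise (5.4) gives

$$\frac{(\mathbf r_{i+1},\mathbf p_{i+1})}{\mu_{i+1}}\approx1+\frac{(\mathbf r_{i+1},\mathbf p_i)}{\mu_i}\approx\frac{(\mathbf r_i,\mathbf p_i)}{\mu_i}.$$

Hence $(\mathbf r_i,\mathbf p_i)\approx\mu_i$ for $i\le j+1$, and for $i\le j$,

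$$(\mathbf r_{i+1},A^{-1}\mathbf r_{i+1})\approx(\mathbf r_i,A^{-1}\mathbf r_i)-c_i\mu_i.\tag{5.5}$$

These relations imply $\mu_{j+1}\le2^s+1$ and $\|\mathbf p_{j+1}\|\ge\frac12\|\mathbf r_{j+1}\|$. Moreover $\mathbf p_{j+1}/\mu_{j+1}\approx\sum_{i\le j+1}\mathbf r_i/\mu_i$, so $\|\mathbf p_{j+1}\|\le2^{8s}$. This completes the induction, and summing (5.5) gives (5.1).

For $i\ge1$, (5.4) also gives

$$(\mathbf r_{i+1},\mathbf r_i)\approx c_i\beta_{i-1}(\mathbf p_i,A\mathbf p_{i-1}),\qquad c_{i-1}(\mathbf p_i,A\mathbf p_{i-1})\approx(\mathbf r_i,\mathbf r_{i-1}).$$

Thus $\phi_i=(\mathbf r_{i+1},\mathbf r_i)/(c_i\mu_i)$ satisfies $\phi_i\approx\phi_{i-1}$, while $\phi_0\approx0$. This proves the first part of (5.2). The second follows by eliminating the vectors $A\mathbf p_i$ from (5.4). ■

LEMMA 5.2. *Let $P$ be $\tau$-stable, with $\tau\ge s+1$, $P(0)=1$ and $\deg P\le N$, where $1\le N\le2k$. If $T\ge3\tau+Cs$, then for some $j\le N$,*

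$$\|\hat{\mathbf x}_j-\boldsymbol\alpha\|_A\le\|P(A)\boldsymbol\alpha\|_A+\zeta\|\boldsymbol\alpha\|_A.$$

*Proof.* We may assume (5.1) and (5.2). Let $Q=[\mathbf q_0,\dots,\mathbf q_N]$. Let $H$ be the symmetric tridiagonal matrix of order $N+1$ with the coefficients in (5.2) and last diagonal entry zero. Write $X\cong Y$ if $\approx$ holds for the first $N$ columns. This relation is preserved by right multiplication by upper triangular matrices of bounded norm. We have $AQ\cong QH$.

Let $\Gamma$ be the strictly upper triangular part of $Q^TQ$. The matrix $H\Gamma-\Gamma H$ is upper triangular. Its diagonal is $\approx0$ by local orthogonality. Above the diagonal it agrees with $HQ^TQ-Q^TQH$, whose leading $N\times N$ part is $\approx0$ by the symmetry of $Q^TAQ$. Hence $H\Gamma\cong\Gamma H$.

Put $Z=(I+\Gamma)^{-1}$ and $S=I-Z$. The matrix $S$ is strictly upper triangular, and $Q^TQ=Z^{-1}+Z^{-T}-I$ gives

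$$(QZ)^TQZ=I-S^TS.\tag{5.6}$$

Thus $\|S\|\le1$ and $\|Z\|\le2$. Since $HZ-ZH=Z(\Gamma H-H\Gamma)Z\cong0$, the matrices $Y_i=QZS^i$ satisfy $AY_i\cong Y_iH$ for $0\le i\le N$.

Stack $Y_0,\dots,Y_N$ vertically into a matrix $Y$. By (5.6) and $S^{N+1}=0$, we have $Y^TY=I$. The first column of $Y$ is $\bar{\mathbf b}=(\mathbf b,\mathbf0,\dots,\mathbf0)$, and $\bar AY\cong YH$ for $\bar A=\operatorname{diag}(A,\dots,A)$.

Let $Y'$ and $X$ be the first $N$ columns of $Y$ and of $YH-\bar AY$. Then $Y'^TX$ is symmetric, and so is

$$\Delta=XY'^T+Y'X^T-Y'(Y'^TX)Y'^T.$$

We have $\Delta\approx0$ and $\Delta Y'=X$. Hence the columns of $Y'$ are exact Lanczos vectors for the positive definite matrix $\tilde A=\bar A+\Delta$ and the vector $\bar{\mathbf b}$. The projected matrix is the leading $N\times N$ part $H'$ of $H$.

Now $H'=\Lambda\operatorname{diag}(1/c_j)\Lambda^T$, where $\Lambda$ is unit lower bidiagonal with subdiagonal entries $-\sqrt{\beta_j}$. The leading entry of $H'^{-1}$ is therefore $\sum_{j<N}c_j\mu_j$. With $f(z)=P(z)^2/z$, the exact optimality (1.1) for $\tilde A$ gives

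$$(\bar{\mathbf b},\tilde A^{-1}\bar{\mathbf b})-\sum_{j<N}c_j\mu_j\le(\bar{\mathbf b},f(\tilde A)\bar{\mathbf b}).$$

By (5.1), the left side is $\approx\|\hat{\mathbf x}_N-\boldsymbol\alpha\|_A^2$.

On the disks of radius $2^{-\tau}$ around the eigenvalues, $f$ is analytic and $|f|\le2^{2\tau+s+1}$. Cauchy's formula on the boundary of their union and the resolvent identity yield

$$\|f(\tilde A)-f(\bar A)\|\le n\,2^{3\tau+s+2}\|\Delta\|.$$

Since $(\bar{\mathbf b},f(\bar A)\bar{\mathbf b})=\|P(A)\boldsymbol\alpha\|_A^2$, we conclude that

$$\|\hat{\mathbf x}_N-\boldsymbol\alpha\|_A^2\le\|P(A)\boldsymbol\alpha\|_A^2+2^{3\tau+Cs-T}.$$

If the constant in the hypothesis is large enough, the last term is at most $\zeta^2\le\zeta^2\|\boldsymbol\alpha\|_A^2$. ■

Applying Lemma 5.2 with $N=k+\lfloor\epsilon k\rfloor$ to the polynomial of Theorem 4.1, we obtain the main result.

THEOREM 5.1. *There is an absolute constant $C$ with the following property. Let $A$ be real symmetric positive definite, let $\mathbf b\ne\mathbf 0$, $m,k\ge1$ and $0<\epsilon\le1$, and define $s$ by (2.3). Suppose that Algorithm 5.1 is run with*

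$$T\ge C\epsilon^{-1}ms\log^32k$$

*mantissa bits. Then, whatever its rounding errors, for every $\varphi\in\Psi_m$,*

$$\min_{j\le(1+\epsilon)k}\|\hat{\mathbf x}_j-\boldsymbol\alpha\|_A\le e_k(\varphi)+\zeta\|\boldsymbol\alpha\|_A.\tag{5.7}$$

The algorithm $\varphi$ may have been designed for this one system and this one value of $k$. Algorithm 5.1 uses no spectral information, stores four vectors and performs one product per step.

Eigenvalues that are distinct but extremely close make $s$ large. They can be separated by a random diagonal perturbation, a device used for example in [6]. We need Minami's estimate [8] in the form proved in [1]. If $A$ is symmetric and $\Theta$ is diagonal with independent, identically distributed entries of density at most $M$, then an interval of length $y$ contains two or more eigenvalues of $A+\Theta$ with probability at most $\frac12(\pi Mny)^2$.

COROLLARY 5.1. *Assume that $n,k,\kappa\le1/\zeta$, with no condition on the gaps. Let $\Theta$ be diagonal with independent entries uniform on $[0,\zeta^3\|A\|]$. Apply Algorithm 5.1 to $(A+\Theta)\mathbf x=\mathbf b$ with*

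$$T\ge C\epsilon^{-1}mt\log^32k.$$

*With probability at least $1-\zeta$, (5.7) holds for every $\varphi\in\Psi_m$, where $\boldsymbol\alpha$, the norm and $e_k(\varphi)$ refer to the original system.*

*Proof.* Let $\|A\|=1$, $A_1=A+\Theta$ and $y=\zeta^{15}$. At most $3/y$ intervals of length $2y$ suffice to contain every pair of points of $[0,2]$ at distance at most $y$. So $A_1$ has two eigenvalues this close with probability at most $6\pi^2n^2y\zeta^{-6}\le\zeta$. Outside this event, the parameter $s$ for $A_1$ and the precision $\zeta^3$ is at most $16t$.

An error of norm at most $\zeta^3\|A_1\|$ in $A_1$ is an admissible error in $A$. Thus $\varphi$ is also an algorithm for $A_1$ at precision $\zeta^3$, and Theorem 5.1 applies.

We have $A\le A_1\le(1+\zeta^2)A$. The solution $\boldsymbol\alpha_1=A_1^{-1}\mathbf b$ satisfies $\|\boldsymbol\alpha_1\|_{A_1}\le\|\boldsymbol\alpha\|_A$ and $\|\boldsymbol\alpha_1-\boldsymbol\alpha\|_{A_1}\le\zeta^2\|\boldsymbol\alpha\|_A$. The left side of (5.7) is therefore at most

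$$(1+\zeta^2)^{1/2}e_k(\varphi)+(2\zeta^2+\zeta^3)\|\boldsymbol\alpha\|_A.$$

If $e_k(\varphi)\le\|\boldsymbol\alpha\|_A$, this gives (5.7), since $\zeta\le\frac14$. Otherwise take $j=0$. ■

## 6. FINAL COMMENTS

Theorems 4.1 and 5.1 identify what replaces (1.1) under worst-case roundoff. The minimum is taken over stable polynomials. Up to logarithmic factors, an algorithm can afford no more instability than the number of bits it stores per unknown, and the classical cg algorithm matches every polynomial that is stable at a fixed fraction of its own precision.

The comparison has limits. It counts steps and storage, not bit operations, and its constants are too large for numerical predictions in standard precisions. It concerns guarantees in the normwise model, and we do not claim that a particular machine commits the errors (4.5). The class $\Psi_m$ excludes additional starting vectors. It also excludes methods that manipulate individual components, such as the modular linear-space solver of [6]. Example 4.1 shows that the factor $ms$ is needed in Theorem 4.1, but it is not a lower bound for Algorithm 5.1 itself. We do not know whether any power of $\log k$ is needed.

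The separation of the eigenvalues was used only in Lemma 3.1. We expect that the perturbation in Corollary 5.1 can be dispensed with.

CONJECTURE 6.1. Theorem 5.1 remains true if $1/\gamma$ is replaced by $\kappa$ in (2.3).
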